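# UPDATING THE EVALUATION OF A MULTICHAIN POLICY IN SUBQUADRATIC TIME

Claude

*Autonomous unpublished manuscript*

We study policy evaluation in undiscounted Markov Renewal Programs when the policy is altered in one state at a time. Suppose that the program has $n$ state–alternative pairs, all known in advance, and that its data are rationals of polylogarithmic length. After subcubic preprocessing, a randomized procedure re-evaluates the policy in $n^{1.9}$ bit operations per change, up to polylogarithmic factors. With high probability it returns the subchains exactly, all stationary probabilities with small relative error, the gain vector with small absolute error, and the relative values with errors that are small multiples of mean first passage times. Nothing is assumed about chain structure, mixing time or conditioning, and no transition matrix is ever parsed.

(DYNAMIC PROGRAMMING–SEMI-MARKOV; MARKOV CHAINS; ANALYSIS OF ALGORITHMS)

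## 1. Introduction and Summary

Let a Markov Renewal Program (MRP) have states $\Omega=\{1,\dots,N\}$ and finite sets of alternatives $K(i)$, and put $n=\sum_i|K(i)|$. Alternative $k\in K(i)$ has expected reward $q_i^k$, transition probabilities $P_{ij}^k$ and conditional mean holding times $\tau_{ij}^k>0$. Write $H_{ij}^k=P_{ij}^k\tau_{ij}^k$ and $t_i^k=\sum_jH_{ij}^k$. A stationary policy $\delta$ determines $q(\delta),t(\delta),P(\delta),H(\delta)$, and is evaluated by solving

$$g=P(\delta)g,\qquad v=q(\delta)-H(\delta)g+P(\delta)v. \tag{1}$$

The gain $g$ is unique, while $v$ has one free constant for each *subchain*, or closed irreducible set, of $P(\delta)$ (cf. Denardo and Fox [5]). A *reference set* $Z$ consists of one state from each subchain, and the condition $v=0$ on $Z$ fixes the constants. Let $m_i$ be the mean number of transitions from $i$ to $Z$. The Policy Iteration Algorithm (PIA) selects its next policy from the *test quantities*

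$$a_i^k=\sum_jP_{ij}^kg_j,\qquad b_i^k=q_i^k-\sum_jH_{ij}^kg_j+\sum_jP_{ij}^kv_j-v_i. \tag{2}$$

Careless choices of the constants can make the PIA cycle (cf. [17], [18]). Federgruen and Spreen [6] showed that cycling can be prevented without parsing each matrix into subchains, and that part of the previous evaluation can be reused. Their step may still require a quadratic search and a cubic elimination. We ask how far such reuse can be carried after a *switch*, i.e., a change of alternative in one state.

Earlier work offers three approaches.

*Solving afresh.* Elimination without subtractions is accurate for every chain but takes cubic time (cf. [8], [9]). The almost linear solvers of Cohen et al. [4] depend polynomially on the logarithm of a condition number, and this logarithm can be of order $N$.

*Updating an inverse.* Rank-one formulas take $O(N^2)$ arithmetic operations (cf. Meyer and Shoaf [12]). Sankowski [15] reduced this to subquadratic for changes of one entry. The known bit bounds, however, carry the logarithm of the condition number as a factor (cf. [1], [7]). For general chains they are therefore more than quadratic.

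*Restricting the chain.* Peng, Sachdeva, Yang and Zhao [13] obtain very fast updates for undirected expanders, and for rapidly mixing directed graphs with nearly uniform stationary distributions.

We prove a subquadratic bit bound that needs no assumption on conditioning or chain structure. To our knowledge this is new even for the stationary distribution of an irreducible chain.

A rational has *height* at most $W$ if it is a quotient of integers of absolute value at most $W$, where $W\ge2$. Throughout, $\varepsilon,\zeta\in(0,1/2)$, and $\tilde O$ hides a polynomial in $\log(nRW/\varepsilon\zeta)$, where $R$ bounds the number of operations requested. Bit operations are counted on a random access machine with logarithmic cost.

**THEOREM 1.** *Let all alternatives be given in advance, and let a policy undergo $R$ switches, each of which may depend on all previous output.*

(a) *In exact arithmetic, after $O(n^{2.53})$ operations of preprocessing, a deterministic procedure uses $O(n^{1.53})$ operations per switch. It returns the subchains, their stationary distributions, a reference set, the corresponding solution of* (1), *and all test quantities. The PIA does not cycle with these solutions.*

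(b) *Let all $q_i^k,P_{ij}^k,\tau_{ij}^k$ have height at most $W$. After $\tilde O(n^{2.9})$ bit operations of preprocessing, a randomized procedure uses $\tilde O(n^{1.9})$ bit operations per switch, in the worst case. With probability at least $1-\zeta$, it returns after every switch:*

- *the subchains and a reference set, exactly;*
- *every stationary probability of every subchain, with relative error at most $\varepsilon$;*
- *every $g_i$ and $a_i^k$, with error at most $\varepsilon$;*
- *every $v_i$ with error at most $\varepsilon m_i$, and every $b_i^k$ with error at most $\varepsilon(1+m_i+\sum_jP_{ij}^km_j)$.*

Thus, when $n=O(N)$, a new policy is evaluated in less time than it takes to read a dense transition matrix. Part (b) is the main result; part (a) combines our treatment of subchains with the method of [15]. The bounds use fast matrix multiplication and are asymptotic. We make no claim about the number of iterations of the PIA, or about its behavior with approximate test quantities.

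The proof of (b) samples a set of states and stops the chain there. Sampling was combined with dynamic inverses for shortest paths by Sankowski [16]. Ghadiri and Yang [8] used it to improve conditioning in static inversion. Two further results are needed here. First, very small transition probabilities between sampled states can be deleted, even though the chain may run long enough to use them many times (§3). Second, the solution can be extended to *all* states by reading only a few bits for each stored number (§4). The corresponding extension problem for distances was solved, by other means, by van den Brand and Karczmarz [2].

We end this section with the updating step. It starts from a reference set $Z$ for $\delta$ and a record of the subchains. The new policy $\pi$ differs from $\delta$ only in state $i$. To *replace* a member of $Z$ means to insert the new state first and then, if it is different, delete the old one.

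(a) If $i$ belongs to a subchain, erase the record of that subchain and replace its reference state by $i$. Otherwise insert $i$ in $Z$.

(b) Make the switch. Starting from $i$, compute for every $j$ the mean number $x_j$ of arrivals at $j$, up to and including the first arrival in $Z$.

(c) If $x_z>0$ for some $z\in Z\setminus\{i\}$, delete $i$ from $Z$. Otherwise record $\{j\mid x_j>0\}$ as a subchain, with stationary distribution proportional to $x$ and with gain $\sum_jx_jq(\pi)_j/\sum_jx_jt(\pi)_j$. In this case replace $i$ by a state with the largest computed $x_j$.

(d) Compute $g$, $v$ and the test quantities from four columns of the matrix $G$ of §2.

## 2. The Updating Step

**LEMMA 1.** *Throughout steps* (a)–(c), *$Z$ meets every subchain of the current policy. On completion, $Z$ is a reference set for $\pi$ and the record is correct.*

PROOF. The subchains that omit $i$ are the same for $\delta$ and $\pi$. After step (a), $Z$ consists of $i$ and one state from each of them. State $i$ is transient under $\pi$ exactly when it reaches one of these subchains, i.e., when $x_z>0$ for some $z\in Z\setminus\{i\}$. Otherwise $i$ lies in a subchain with no other member of $Z$. Then $x$ counts the visits in one regeneration cycle, which gives the stationary distribution and the gain. Q.E.D.

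Call a nonnegative matrix $Q$ *$W$-admissible* if its entries have height at most $W$ and it is block upper triangular, for a fixed partition into at most three blocks, with the following properties:

- Each diagonal block is substochastic and transient.
- Each row deficit of a diagonal block, i.e., one minus its row sum, is zero or at least $1/W$.

Write $G=(I-Q)^{-1}$. Sections 3 and 4 prove the following result.

**THEOREM 2.** *Let a matrix $Q$ of order $n$ undergo $R$ operations, each being a change of one entry or a request for a whole row or column of $G$. Suppose that $Q$ remains $W$-admissible. After polynomial preprocessing, each operation can be performed in $\tilde O(n^{1.9})$ bit operations so that, with probability at least $1-\zeta$, every reported entry has relative error at most $\varepsilon$. Operations may depend on earlier answers. If initially $Q^2=0$, preprocessing takes $\tilde O(n^{2.37})$ bit operations.*

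In particular, zero entries are identified exactly.

### The Evaluation Network

Blocks 1 and 2 each have a node for every state $i$ and for every pair $(i,k)$. Within each of these blocks there are arcs $(i,k)\to j$ of weight $P_{ij}^k$ and, for $i\notin Z$, an arc $i\to(i,\delta(i))$ of weight one. Block 3 consists of nodes $o_1,\dots,o_4$ without outgoing arcs. The remaining arcs are:

- from $(i,k)$ in block 1 to $j$ in block 2, of weight $H_{ij}^k$;
- from $(i,k)$ in block 1 to $o_1$ and $o_2$, weighted by the positive and negative parts of $q_i^k$;
- from $z\in Z$ in block 2 to $o_3$ and $o_4$, weighted by the positive and negative parts of its recorded gain, if it has one.

Let $Q$ be the matrix of this network, and put

$$u=G(e_{o_1}-e_{o_2}-e_{o_3}+e_{o_4}). \tag{3}$$

PROOF OF THEOREM 1. The network has $O(n)$ nodes. By Lemma 1 its diagonal blocks are always transient, and their deficits are zero or one. A switch changes $O(1)$ entries. The vector $x$ is part of the row of $G$ belonging to $(i,\pi(i))$ in block 1.

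Outside block 3 we have $u=Qu$. Hence in block 2, $u_i=-g_i$ and $u_{(i,k)}=-a_i^k$. In block 1, the values at the states vanish on $Z$ and satisfy the second equation of (1) off $Z$. This transient system has a unique solution, so $u_i=v_i$ and $u_{(i,k)}=b_i^k+v_i$. One row and four columns therefore give the whole output.

To begin, add to each state an absorbing alternative with reward zero and holding time one, and select these alternatives. Then $Z=\Omega$ and $Q^2=0$. The given initial policy is reached in $N$ switches.

(a) The operation counts follow from Lemma 4(a) below. Suppose that the PIA passes from $\delta$ to $\pi$, and that we switch the affected states one at a time. Theorem 1 of [6] and its proof give two possibilities, where $>$ means $\ge$ and $\ne$:

- $g(\pi)>g(\delta)$; or
- $g(\pi)=g(\delta)$, the policies agree on the recurrent states of $\pi$, and the relative value vector of $\pi$ that equals $v(\delta)$ on those states satisfies $v(\pi)>v(\delta)$.

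In the second case no switch touches a subchain of $\pi$. Each therefore keeps its reference state, and we compute precisely this vector. So $(g,v)$ increases lexicographically. Moreover, while $g$ is constant the surviving subchains keep their reference states, so a repeated policy would have the same $v$. No policy is repeated.

(b) Apply Theorem 2 with accuracy $\varepsilon'$, a power of two that is a small constant multiple of $\varepsilon/W^3$. Since zeros are exact, step (c) always takes the correct branch. Normalizing $x$ gives stationary probabilities with relative error $O(\varepsilon')$.

Since $|q_i^k|\le W$ and $1/W\le t_i^k\le W$, the quotient in step (c) is obtained with error $O(\varepsilon'W^2)$. Floating point arithmetic with $\tilde O(1)$ bits and precomputed approximations of the $t_i^k$ suffice for this. Round the quotient to a multiple of $\varepsilon'$. The network is then $W'$-admissible, with $W'$ polynomial in $W/\varepsilon$.

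In block 2 the four columns in (3) are $O(W^2)$. In block 1 they are $O(W^3m_i)$ at state $i$ and $O(W^3(1+\sum_jP_{ij}^km_j))$ at $(i,k)$. The errors in the columns, and the effects of the errors in the recorded gains, are $O(\varepsilon')$ times these bounds. This gives the stated accuracy. Q.E.D.

The factor $m_i$ is no larger than the conditioning of (1) would suggest. Let $Y$ be the group inverse of $I-P(\delta)$, let $\Pi$ be the Cesàro limit, and let $\|\cdot\|$ denote the maximum norm. Let $y$ vanish off $Z$ and equal the reciprocal stationary probabilities on $Z$. Step (c) ensures $\|y\|\le2N$. From $(I-P(\delta))m=\mathbf 1-y$ we get $m-\Pi m=-Yy$. Every component of $\Pi m$ is an average of its components on $Z$, where $m=0$. Hence $\|m\|\le4N\|Y\|$.

EXAMPLE. Take states $-M,\dots,M$, where $M\ge2$, with unit holding times. States $\pm M$ are absorbing, and the only nonzero reward is 1 at $M$. State 0 moves to $\pm1$ with equal probabilities. Every other state moves one step outward or returns to 0, with equal probabilities. Then $g_0=1/2$. Switching state $M-1$ to a sure move outward makes $g_0=2/3$. Yet the probability that an excursion from 0 ends at $M$ changes by only $2^{-M}$. Exponentially small quantities thus matter even when $W=2$.

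The restriction on heights in Theorem 1(b) is unlikely to be removable. The next reduction encodes lengths as exponents, as in [8, Theorem 1.2].

**PROPOSITION.** *Allow probabilities $2^{-e}$, with $e$ written in binary, the remaining probability going to a designated state. Suppose that one component of $g$ can be maintained within $1/5$ using preprocessing time $n^{3-c}$ and time $n^{2-c}$ per switch, for some $c>0$, up to factors polynomial in $\log n$ and the length of the exponents. Then all-pairs shortest paths with polynomially bounded integer lengths can be computed in truly subcubic time.*

PROOF. By [19], it suffices to decide in truly subcubic time whether a complete tripartite graph has a triangle of length less than a given integer $t\ge0$. We may assume parts of size $\nu$ and nonnegative integer lengths $w$. Let $\gamma$ be the largest power of $1/4$ with $\sqrt\gamma\le1/(3\nu^2)$.

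A state $o$ has one alternative for each vertex $x$ of the first part. This alternative moves to $y$ in the second part with probability $\gamma^{w(x,y)+1}$, and to an absorbing state with probability $\gamma^{t+5/2}$. Vertices of the second part move to the third, and those of the third to the first, with the corresponding probabilities $\gamma^{w+1}$. All remaining probability returns to $o$. Each vertex of the first part may either return to $o$ or enter a second absorbing state, which has reward one. All other rewards are zero, and all holding times are one.

Select $x$ at $o$, and let only $x$ enter the rewarding state. Then

$$g_o=\frac{p}{p+\gamma^{t+5/2}},\qquad p=\sum_{y,z}\gamma^{w(x,y)+w(y,z)+w(z,x)+3}.$$

This is at least $3/4$ if $x$ lies on a triangle of length less than $t$, and at most $1/4$ otherwise. Three switches for each $x$ suffice, and $n=O(\nu)$. Q.E.D.

## 3. A Reduction to Sampled States

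From now on $n$ is the order of $Q$. With $c_0$ a sufficiently small constant, set

$$h=\lceil n^{0.37}\rceil,\qquad \eta=\frac{c_0\varepsilon\zeta}{n^3R},\qquad \ell=\Big\lceil h\ln\frac{200n^2R}{\eta\zeta}\Big\rceil,\qquad \theta=W^{-\ell}.$$

Once and for all, make each index a *hub*, independently with probability $1/h$. Let $S$ be the set of hubs and $\sigma=|S|$. Except with probability $\zeta/4$, $\sigma=\tilde O(n/h)$.

The *weight* of a walk is the product of its arc weights. Its *interior* consists of all positions except the first and the last. Considering only walks of positive length from $i$ to $j$, define:

- $G^+_{ij}=(G-I)_{ij}$, the weight of all of them;
- $X_{ij}$, the weight of those whose interior avoids $S$;
- $E_{ij}$, the weight of those whose interior avoids $S\cap\{i,j\}$.

Cutting walks at hubs gives

$$G_{SS}=(I-X_{SS})^{-1},\qquad G^+_{Sj}=G_{SS}X_{Sj},\qquad G^+_{ij}=X_{ij}+\sum_{s\in S}X_{is}G^+_{sj}. \tag{4}$$

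Cutting at the first arrival at a hub $s$, or at the last departure from it, gives the last two of the inequalities

$$X_{ij}\le E_{ij}\le G^+_{ij},\qquad E_{is}G_{sj}\le G^+_{ij},\qquad G_{is}E_{sj}\le G^+_{ij}. \tag{5}$$

For the analysis, attach to each block a cemetery $\partial$, which receives its row deficits and is not a hub. Write $s'\sim s$ for hubs in the same block. For the cemetery of the block of $s$, transience gives

$$d_s:=1-\sum_{s'\sim s}X_{ss'}=X_{s\partial},\qquad E_{s\partial}=1/G_{ss}. \tag{6}$$

Let $D$ be diagonal, with zeros at hubs and ones elsewhere, and put $U=(I-DQ)^{-1}$. Then $X=QU$ is a block of an inverse:

$$A=\begin{pmatrix}I&-Q\\-D&I\end{pmatrix},\qquad A^{-1}=\begin{pmatrix}I+XD&X\\UD&U\end{pmatrix}. \tag{7}$$

Changing one entry of $Q$ changes one entry of $A$. The next lemma adapts the sampling argument of [8].

**LEMMA 2.** *For a fixed $W$-admissible $Q$, the following hold except with probability $\zeta/(8R)$.*

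(a) *$\|A\|,\|A^{-1}\|\le\kappa$, where $\kappa=(nW)^{O(\ell)}$ does not depend on $Q$.*

(b) *If $X_{ij}<\theta$, then $X_{ij}\le\eta E_{ij}$. Here $j$ may be a cemetery.*

PROOF. (a) List the indices reachable from $i$ within its block in order of distance from $i$. If there are at least $\ell$, the first $\ell$ contain a hub except with probability $e^{-\ell/h}$. If there are fewer, transience implies that one has a positive deficit. In either case, the chain governed by this block of $DQ$ dies within $\ell$ steps with probability at least $W^{-\ell}$.

If this holds for every $i$, each diagonal block of $U$ has norm at most $\ell W^\ell$. A walk changes block at most twice, and $\|Q\|\le nW$. Thus $\|U\|\le3(\ell W^\ell)^3(nW)^2$, and (7) gives the assertion.

(b) For each $i,j$ and each $J\subseteq\{i,j\}$, consider the walks from $i$ to $j$ whose interior avoids $J$. This family does not depend on $S$. Call a member *bad* if it visits at least $\ell$ distinct indices outside $\{i,j\}$ and none of them is a hub. Each walk is bad with probability at most $e^{-\ell/h}$. By Markov's inequality, bad walks carry at most a fraction $\eta$ of the weight of the family, except with probability $e^{-\ell/h}/\eta$. Assume this for all families.

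Let $X_{ij}<\theta$, and take a walk of positive weight counted in $X_{ij}$. Shorten it to a walk, also counted in $X_{ij}$, whose interior indices are distinct and lie outside $\{i,j\}$. The shortened walk has weight below $W^{-\ell}$, so it has more than $\ell$ arcs. The original walk is therefore bad in the family with $J=S\cap\{i,j\}$, whose weight is $E_{ij}$.

The total failure probability is at most $[n+4n(n+3)/\eta]e^{-\ell/h}\le\zeta/(8R)$. Q.E.D.

Deleted transitions cannot be treated as losses of probability, because such losses accumulate over an exponentially long run. We turn them into self-loops by writing $M=I-X_{SS}$ as

$$(Mf)_s=d_sf_s+\sum_{s'\sim s,\ s'\ne s}X_{ss'}(f_s-f_{s'})-\sum_{s'\not\sim s}X_{ss'}f_{s'}. \tag{8}$$

**LEMMA 3.** *Define $M'$ by* (8), *using nonnegative coefficients that satisfy*

$$|X'_{ss'}-X_{ss'}|\le\eta E_{ss'}\quad(s\ne s'),\qquad |d'_s-d_s|\le\eta/G_{ss}.$$

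*Then $M'$ is invertible, and entrywise $|M'^{-1}-G_{SS}|\le2\sigma^2\eta\,G_{SS}$.*

PROOF. Let $w\ge0$ be supported on $S$ and let $f=Gw$. Then $f\ge Qf\ge0$. Iterating this inequality until a set $J$ is reached shows that $f_i$ is at least the sum, over all walks from $i$ ending at their first arrival in $J$, of the weight times the final value of $f$.

For $i\ne s$, the first passage weight from $i$ to $s$ is $F_{is}=G_{is}/G_{ss}$. Taking $J=\{s\}$ gives

$$G_{is}f_s/G_{ss}\le f_i, \tag{9}$$

which also holds for $i=s$.

Next fix distinct hubs $s,s'$. Put $e=E_{ss'}$ and $F=F_{s's}$. Let $c$ be the weight of the loops at $s$ whose interior avoids both hubs. The first return weight at $s$ is $c+eF$, so $1/G_{ss}=1-c-eF$. Taking $J=\{s,s'\}$ gives $f_s\ge cf_s+ef_{s'}$. Together with (9), this yields

$$0\le e(f_{s'}-Ff_s)\le f_s/G_{ss}. \tag{10}$$

If $s'\not\sim s$, then $eF=0$, so $ef_{s'}\le f_s/G_{ss}$. If $s'\sim s$, substochasticity gives $F\le1$ and $c+e\le1$. Hence $0\le e(1-F)f_s\le f_s/G_{ss}$. Subtracting this from (10) gives $e|f_{s'}-f_s|\le f_s/G_{ss}$.

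Put $\Delta=M-M'$. These bounds show that each of the $\sigma$ terms of $(\Delta f)_s$ in (8) has absolute value at most $\eta f_s/G_{ss}$. For an arbitrary $w$ on $S$, apply this to its positive and negative parts and then use (9). We obtain

$$G_{SS}\,|\Delta G_{SS}w|\le\sigma^2\eta\,G_{SS}|w|.$$

By induction, $|G_{SS}(\Delta G_{SS})^t|\le(\sigma^2\eta)^tG_{SS}$ entrywise. Since $\sigma^2\eta\le1/2$, the series $\sum_{t\ge0}G_{SS}(\Delta G_{SS})^t$ converges to $M'^{-1}$ and has the stated error. Q.E.D.

## 4. A Procedure for Reading Rows and Columns

A *short* number has the form $a2^e$, with integers $a,e$ of $\tilde O(1)$ bits. A *long* number is a binary fraction with $\tilde O(h)$ digits before and after the point. An arithmetic operation on long numbers costs $\tilde O(h)$. Put

$$r=\lceil n^{0.53}\rceil,\qquad \beta=\eta\theta/(24n).$$

We use two known results.

(I) An $n\times r$ and an $r\times n$ matrix can be multiplied in $O(n^{2.06})$ arithmetic operations (Le Gall and Urrutia [11]). For long entries the exact product costs $\tilde O(n^{2.06}h)$ bit operations.

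(II) Let an invertible matrix of order $\sigma$ be specified by its nonpositive off-diagonal entries and its nonnegative row sums, all short. Its inverse can be computed with entrywise relative error $\eta$ in $\tilde O(\sigma^3)$ bit operations ([8, Theorem 1.1]; cf. [9]).

Part (a) of the next lemma is the method of [15]. Part (b) uses the backward error argument of [1], [7].

**LEMMA 4.** (a) *Let a matrix of order $O(n)$ remain invertible under changes of single entries. Given its initial inverse, the inverse can be maintained in the form*

$$B=B_0+\sum_tu_tw_t^{\mathsf T}, \tag{11}$$

*with at most $2r$ terms. A change, a row or a column costs $O(n^{1.53})$ arithmetic operations.*

(b) *As long as Lemma 2(a) holds, a matrix* (11) *composed of long numbers can be maintained with $\|B-A^{-1}\|\le\beta$. A change, a row or a column costs $\tilde O(n^{1.53}h)$ bit operations.*

PROOF. (a) A row or column of (11) costs $O(nr)$. If $\alpha$ is added to entry $(i,j)$, the Sherman–Morrison formula appends the term with

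$$u=-\alpha Be_i/(1+\alpha B_{ji}),\qquad w^{\mathsf T}=e_j^{\mathsf T}B.$$

Whenever $r$ new terms have accumulated, add their sum to a copy of $B_0$ by (I). Spread this work over the next $r$ changes, then install the copy and drop those terms.

(b) Round the initial inverse, and each new $u$ and $w$, to multiples of $2^{-L}$. Do everything else exactly.

Suppose $\|B^{-1}-A\|\le1/(2\kappa)$ before a change. The matrix $C=B^{-1}+\alpha e_ie_j^{\mathsf T}$ is equally close to the new $A$. Hence $\|B\|,\|C\|,\|C^{-1}\|\le2\kappa$. Before rounding, $B+uw^{\mathsf T}=C^{-1}$ and $u=-\alpha C^{-1}e_i$. The entries of $u$ and $w$ are thus bounded by $4\kappa^2$ and $2\kappa$.

Rounding alters $C^{-1}$ by at most $\gamma=14n\kappa^22^{-L}$ in norm. If $4\kappa\gamma\le1$, it alters $C$ by at most $8\kappa^2\gamma$. The same bound covers the initial rounding. Backward errors therefore add, and

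$$\|B^{-1}-A\|\le8(R+1)\kappa^2\gamma,\qquad \|B-A^{-1}\|\le16(R+1)\kappa^4\gamma.$$

A choice $L=O(\log(nR\kappa/\beta))=\tilde O(h)$ sustains the induction and proves the claim. Q.E.D.

Let $\tilde X$ be the block of $B$ corresponding to $X$. We also keep $\tilde X_{SS}$ explicitly, at a cost of $\tilde O(\sigma^2h)$ per change.

A difficulty remains in applying (4) to all $i$. The relevant part of $B_0$ has about $n\cdot n/h$ entries of about $h$ digits, so reading it takes quadratic time for every choice of $h$. Reading only the leading digits of its entries is insufficient, since they may cancel against the other terms of (11).

### The Leading Digit Finder

We locate the first digit that survives the cancellation by using fingerprints (cf. Karp and Rabin [10]). A related economy, the extraction of selected coefficients of a polynomial matrix, appears in [3].

Choose once a random prime $\lambda$ of $\tilde O(1)$ bits. With each entry $b$ of $B_0$, store $\lfloor2^{-p}b\rfloor\bmod\lambda$ for every digit position $p$. Horner's rule produces this table in time $\tilde O(h)$, within the budget for constructing $B_0$. The residue for any $|p|=\tilde O(h)$ is then available in time $\tilde O(1)$: beyond the table, the integer is $0$, $-1$, or a tabulated integer times a power of two.

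**LEMMA 5.** *Let $y=\rho+\sum_\nu a_\nu2^{e_\nu}b_\nu$ have at most $\sigma$ terms in the sum. Suppose that $\rho$ is a given long number, the $b_\nu$ are entries of $B_0$, and the coefficients are short with $|e_\nu|=\tilde O(h)$. Then $y$ can be found with relative error $\eta$ in $\tilde O(\sigma+h)$ bit operations. For any $\tilde O(nR)$ such tasks independent of $\lambda$, the total failure probability can be made at most $\zeta/4$.*

PROOF. For an integer $p$, put

$$y_p=\lfloor2^{-p}\rho\rfloor+\sum_\nu a_\nu\lfloor2^{e_\nu-p}b_\nu\rfloor.$$

Let $C$ be an a priori bound, of $\tilde O(1)$ bits, on $1+\sum|a_\nu|$. Then $|y_p-2^{-p}y|\le C$. Put $V=\lceil5C/\eta\rceil$.

Suppose first that we can test whether $|y_p|\le V$, and find $y_p$ when it is. The test succeeds at a sufficiently large $p=\tilde O(h)$. At a sufficiently negative $p$, of magnitude $\tilde O(h)$, we have $y_p=2^{-p}y$. If the test succeeds there, $y$ is known exactly. Otherwise bisection finds $p$ with $|y_p|\le V<|y_{p-1}|$; no monotonicity is needed for this. Then $2^{-p}|y|\ge(V-C)/2\ge2C/\eta$, so $2^py_p$ has the required accuracy.

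To perform a test, compute the residue of $y_p$ modulo $\lambda$ of least absolute value, in time $\tilde O(\sigma+h)$. Accept it if it lies in $[-V,V]$. For $\lambda>2V$, an error requires $\lambda$ to divide a nonzero integer $y_p-z$ with $|z|\le V$. At most $\tilde O(Vh)$ primes do so.

Choose $\lambda$ uniformly among the primes in $[\Lambda,2\Lambda]$, where $\Lambda$ is a sufficiently large polynomial in $V,n,R,1/\zeta$ and the length of a long number. A union bound over the tests of an error-free execution completes the proof. Q.E.D.

To *trim* an estimate, replace it by zero if it is below $\theta/2$. Otherwise round it to a short number with relative error at most $\eta/2$. If the estimate is within $n\beta$ of $X_{ij}$, its trimmed value satisfies

$$|X'_{ij}-X_{ij}|\le\eta E_{ij}. \tag{12}$$

Indeed, in the first case $X_{ij}<\theta$ and Lemma 2(b) applies. In the second the relative error is at most $\eta$, and $X_{ij}\le E_{ij}$.

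### Procedure for Column $j$

*Step 1.* Compute column $j$ of $\tilde X$. Estimate each $d_s$ from $\tilde X_{SS}$ by (6). Trim these numbers and the entries of $\tilde X_{SS}$, and form $M'$.

*Step 2.* Invert the diagonal blocks of $M'$ by (II). Obtain the other blocks of the inverse by back substitution, which uses only sums and products of nonnegative numbers. Compute a short vector $y'$ approximating $M'^{-1}X'_{Sj}$.

*Step 3.* List the hubs with $y'_s>0$ as $s_1,\dots,s_T$, in decreasing order of $y'_s$. Write $y'_\nu$ for $y'_{s_\nu}$, and put

$$J_\mu=\{\nu\ge\mu\mid y'_\nu\ge\beta y'_\mu/\kappa\}.$$

*Step 4.* For each $i$, call $\mu$ *large* if the Leading Digit Finder returns at least $\theta/2$ for $\sum_{\nu\le\mu}\tilde X_{is_\nu}$. Thus 0 is not large. If $T$ is not large, put $x'_i=X'_{ij}$. Otherwise find by bisection a large $\mu$ such that $\mu-1$ is not large, and put

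$$x'_i=X'_{ij}+\sum_{\nu\in J_\mu}\tilde X_{is_\nu}y'_\nu, \tag{13}$$

evaluating the sum with the Leading Digit Finder. Return $x'+e_j$.

**LEMMA 6.** *Suppose that Lemma 2 holds for all matrices so far, that $\sigma=\tilde O(n/h)$, and that no fingerprint test errs. The procedure returns column $j$ of $G$ with entrywise relative error $O(n^2\eta)$, in $\tilde O(n^{1.9})$ bit operations. Rows can be obtained with the same bounds.*

PROOF. Put $x_i=G^+_{ij}$ and $y_s=G^+_{sj}$. By (6) and (12), Lemma 3 applies to $M'$. By (5) and (12), replacing $X_{Sj}$ by $X'_{Sj}$ changes $G_{SS}X_{Sj}=y$ by at most $\sigma\eta y$. Hence $y'$ approximates $y$ with relative error $O(n^2\eta)$. In particular, $y'/2\le y\le2y'$, and the unlisted hubs contribute nothing to (4).

Now fix $i$. By (5) and (12), the error in $X'_{ij}$ is at most $\eta x_i$. Each prefix sum of $\tilde X$ is within $n\beta$ of the corresponding sum of $X$. The latter is therefore at least $\theta/4$ for a large index, and below $\theta$ for an index that is not large.

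Every hub $s$ in a prefix that is not large thus has $X_{is}<\theta$. Lemma 2(b) and (5) give

$$X_{is}y_s\le\eta E_{is}y_s\le\eta x_i.$$

Omitting this prefix costs at most $n\eta x_i$. This settles the case where $T$ is not large.

In the other case, the ordering of the hubs gives

$$x_i\ge\sum_{\nu\le\mu}X_{is_\nu}y_{s_\nu}\ge\theta y'_\mu/8.$$

Since $X_{is}\le\kappa$, the hubs beyond $J_\mu$ contribute at most $2n\beta y'_\mu$. Using $\tilde X$ for $X$ within $J_\mu$ costs at most $n\beta y'_\mu$. Together these are at most $24n\beta x_i/\theta=\eta x_i$. Using $y'$ for $y$, and approximating the sum in (13), cost $O(n^2\eta)x_i$. This proves the error bound.

Steps 1–3 cost $\tilde O(nrh+\sigma^2h+\sigma^3)$. Before Step 4, compute for every term of (11) and every $\mu$ the sums

$$\sum_{\nu\le\mu}w_t(s_\nu),\qquad \sum_{\nu\in J_\mu}w_t(s_\nu)y'_\nu,$$

where $w_t(s)$ is the component belonging to column $s$ of $\tilde X$. After division by a power of two within a factor two of $y'_\mu$, the second sum is a long number. Both endpoints of $J_\mu$ are nondecreasing in $\mu$. All the sums are therefore found exactly in $O(\sigma r)$ long operations, by removing the departing term, rescaling, and adding the arriving terms.

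For any sum needed in Step 4, the contribution $\rho$ of the terms $u_tw_t^{\mathsf T}$ now costs $O(r)$ long operations. With the same scaling in the case of (13), the sum has the form of Lemma 5. Each $i$ requires $O(\log n)$ sums. The total cost is

$$\tilde O(nrh+n\sigma+\sigma^2h+\sigma^3)=\tilde O(n^{1.9}+n^{1.63}+n^{1.89}).$$

Finally, Lemma 3 approximates all of $G_{SS}$, while (4) and (5) have mirror images obtained by cutting walks from the other end. Exchanging rows and columns in the rest of the procedure gives the assertion for rows. Q.E.D.

It remains to prevent the answers from revealing the sample. We use random rounding, in the manner of Saks and Zhou [14].

PROOF OF THEOREM 2. Preprocessing consists of inverting $A$, rounding, and building the tables. This takes polynomial time. If $Q^2=0$, then $U=I+DQ$ and $X=Q$, so it takes $\tilde O(n^2h)$. Lemmas 4 and 6 give the cost of each operation. An execution that exceeds these bounds is stopped and counted as a failure.

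Let $\eta'=O(n^2\eta)$ be the error bound of Lemma 6. Let $\mathrm{fl}$ denote truncation to $b=1+\lceil\log_2(1/\varepsilon)\rceil$ significant bits. For each request, draw a fresh $\xi$ uniformly from $\lceil1/\eta'\rceil$ equally spaced points of $[1,2)$. Report $\mathrm{fl}(\xi x')/\xi$ in place of each computed entry $x'$.

Compare this with an ideal interaction that reports $\mathrm{fl}(\xi x)/\xi$, where $x$ is the true entry. Ideal answers have relative error at most $\varepsilon$. The ideal sequence of operations is independent of $S$ and $\lambda$. Run our procedure on that sequence, and exclude the following four events.

1. The sample is too large. This has probability at most $\zeta/4$.
2. Lemma 2 fails for one of the at most $R+1$ matrices. This has probability at most $\zeta/4$.
3. Neither of these occurs, but a fingerprint test errs. Given $S$ and the sequence, the tasks of an error-free execution do not depend on $\lambda$. Lemma 5 bounds the probability by $\zeta/4$.
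4. For some requested $x>0$, a number with $b$ significant bits lies within $2\eta'x$ of $\xi x$. Such a number lies in $[x/2,4x]$, so there are at most $2^{b+1}$ candidates. Each is that close with probability at most $5\eta'$. The total is $O(nR\eta'/\varepsilon)\le\zeta/4$, for $c_0$ small enough.

Outside these events, every reported answer equals the ideal answer. By induction on the operations, the actual interaction then coincides with the ideal one, however the operations depend on previous answers. Q.E.D.
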